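\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\D}{\mathbb{D}}

\title{\textbf{Functional linear regression for sparse noisy data: a short lower bound, a counterexample and a corrected rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main result of Mostafaiy, FaridRohani and Chenouri (2017), which consists of an upper bound and a minimax lower bound for estimating the coefficient function in a functional linear model with sparse and noisy measurements. We prove the lower bound, in a stronger form, by a one-paragraph two-point argument. The same argument shows that the upper bound is false as stated, since no estimator is uniformly consistent over the class considered. We also show that the upper bound fails at a single fixed Gaussian distribution. Furthermore, we give a short and self-contained proof of a corrected upper bound. It has the announced exponent, but it measures the smoothness of the coefficient function by the size of the eigenvalues instead of their index. The proof needs only second moment calculations and one deterministic inequality, and it requires no eigenvalue gaps.
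\end{abstract}

\section{Introduction}
In functional linear regression with a functional response, one random curve is explained by another through the model
\begin{equation}\label{model}
Y(t)=\alpha(t)+\int_\cT X(s)\,\beta(s,t)\,ds+\eta(t),
\end{equation}
where $\cT\subset\mathbb R$ is a compact domain and $\eta$ is a centred noise process uncorrelated with $X$. In longitudinal studies the independent copies $(X_i,Y_i)$, $i=1,\dots,n$, are seen only through the measurements
\begin{equation}\label{UV}
U_{ij}=X_i(S_{ij})+\varepsilon_{ij},\quad j\le m_1,\qquad
V_{ij}=Y_i(T_{ij})+\epsilon_{ij},\quad j\le m_2 .
\end{equation}
The times are i.i.d.\ with density $\pi$, and each of the two error arrays is i.i.d.\ and centred. Curves, times and errors are mutually independent.

The usual estimators of $\beta$ are built from principal components. Yao {\it et al.} (2005) introduced such an estimator for the data \eqref{UV}. For completely observed curves, minimax rates were found by Hall and Horowitz (2007) for a scalar response and by Imaizumi and Kato (2018) for a functional response. See also H\"ormann and Kidzi\'nski (2015) for a data-driven truncation, and Mollenhauer {\it et al.} (2022) for spectral regularization under source conditions. For discretely observed curves, Cai and Yuan (2010, 2011) estimated covariance and mean functions by regularization in a reproducing kernel Hilbert space (RKHS). Gupta and Sriperumbudur (2026) obtained more general, and in some regimes sharper, covariance rates, using sample splitting for the mean. Yan and Yao (2026) determined the minimax prediction rates in model \eqref{model} over classes defined by a reproducing kernel.

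Mostafaiy, FaridRohani and Chenouri (2017), henceforth MFC, combined RKHS covariance estimators with a principal component expansion of $\beta$. Let $m$ be the harmonic mean of $m_1$ and $m_2$, and put
\[
r_n=\frac1n+\left(\frac{\log n}{m\,n}\right)^{\frac{2\nu}{2\nu+1}} .
\]
Their main result concerns a class $\mathcal F_0$ with smoothness parameters $\nu,\tau,\gamma$, recalled in Section \ref{S4}, and has two parts. Their Theorem 3 asserts that their estimator satisfies
\begin{equation}\label{upper}
\lim_{D\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F_0}
P_F\Big\{\|\widehat\beta-\beta\|^2>D\,r_n^{\frac{\tau+\gamma}{\tau+\gamma+2}}\Big\}=0 .
\end{equation}
Their Theorem 4 asserts, under restrictions on $\nu,\tau,\gamma,m_1$ and $m_2$, that for some $d>0$ and every estimator $\widetilde\beta$,
\begin{equation}\label{lower}
\limsup_{n\to\infty}\sup_{F\in\mathcal F_0}
P_F\Big\{\|\widetilde\beta-\beta\|^2>d\,n^{-\frac{\tau+\gamma}{\tau+\gamma+2}}\Big\}>0 .
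\end{equation}
All our references are to the arXiv text; we have not compared it with the 2019 journal version.

We do not give a simpler proof of \eqref{upper}, because \emph{statement \eqref{upper} is false}. Earlier work points in this direction. The minimax rate of Imaizumi and Kato (2018), for a closely related class, depends on the eigenvalues of $X$ and not on $\tau$. Yan and Yao (2026) remark that an analysis of the MFC estimator with a diverging number of components is not available. Bourarach {\it et al.} (2026) show that smoothness alone does not allow uniformly consistent estimation of eigenfunctions. We are not aware of an earlier counterexample to \eqref{upper} itself.

Our contributions are as follows.
\begin{itemize}
\item[a)] We prove \eqref{lower} with none of the restrictions above and with a constant in place of the rate (Theorem \ref{Tlow}). Two distributions on four points replace the Varshamov--Gilbert packing, the Kullback--Leibler calculations and Fano's lemma used by MFC.
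\item[b)] We deduce that \eqref{upper} fails for every estimator, and we show that dropping the supremum over $F$ does not save it (Theorem \ref{Tfix}).
\item[c)] We prove the rate in \eqref{upper} under a different smoothness condition, with truncation levels chosen by an eigenvalue threshold (Theorem \ref{Tslope}). The covariance rates that this needs are proved in full (Theorem \ref{Tcov}), with estimated means and without sample splitting or exponential inequalities. The changes of hypotheses are listed in Remarks \ref{Rhyp} and \ref{Rrate}.
\end{itemize}

Section 2 fixes the notation and Section 3 defines the estimators. The results are stated in Section 4 and proved in Section 5.

\section{Notation and fundamental concepts}
A norm or inner product without a subscript is that of $L_2(\cT)$ or $L_2(\cT\times\cT)$. We identify a kernel $A$ with the operator $f\mapsto\int A(\cdot,t)f(t)\,dt$, so that $\|A\|$ is its Hilbert--Schmidt norm. The letter $C$ without a subscript denotes a constant that may change from line to line.

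\subsection{Spectral expansions}
Let $C_{XX}$, $C_{YY}$ and $C_{XY}$ be the covariance and cross-covariance functions. Let $(\lambda_{X\ell},\Psi_\ell)$ and $(\lambda_{Yk},\Phi_k)$ be the positive eigenvalues, in nonincreasing order, and orthonormal eigenfunctions of $C_{XX}$ and $C_{YY}$. With $\sigma_{k\ell}=\langle\Psi_\ell,C_{XY}\Phi_k\rangle$, we have $C_{XY}=\sum\sigma_{k\ell}\Psi_\ell\otimes\Phi_k$. As in MFC, the coefficient function is
\[
\beta=\sum_{k,\ell}\beta_{k\ell}\,\Psi_\ell\otimes\Phi_k,\qquad \beta_{k\ell}=\sigma_{k\ell}/\lambda_{X\ell},
\]
and it is assumed to be square integrable. Thus $C_{XY}=C_{XX}\,\beta$ as operators. The part of $\beta$ carried by small eigenvalues is measured by
\[
b^2(\theta)=\sum_{k,\ell}\beta_{k\ell}^2\;\mathbf 1\{\min(\lambda_{X\ell},\lambda_{Yk})\le\theta\},\qquad\theta>0 .
\]

\subsection{Reproducing kernel Hilbert spaces}
Let $K=\sum_k\rho_k\,\varphi_k\otimes\varphi_k$ be a continuous Mercer kernel, with $\rho_1\ge\rho_2\ge\dots>0$ and $\varphi_k$ orthonormal in $L_2(\cT)$. Its RKHS $\cH$ has the norm $\|f\|_\cH^2=\sum_k\rho_k^{-1}\langle f,\varphi_k\rangle^2$. The reproducing property $f(t)=\langle f,K(\cdot,t)\rangle_\cH$ gives $\sup|f|\le C\|f\|_\cH$. The tensor product $\cH\otimes\cH$ is the RKHS of $K\otimes K$.

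\section{Estimation procedures}
\subsection{Mean and covariance functions}
All five functions $\mu_X=EX$, $\mu_Y=EY$, $C_{XX}$, $C_{YY}$ and $C_{XY}$ are estimated by the regularization method of Cai and Yuan (2010, 2011). We describe it once. A \emph{cell} is either a single measurement or an ordered pair of distinct measurements on one subject. Each cell $e$ has a location $t_e$ and a response $\widehat y_e$:
\begin{itemize}
\item for $\mu_X$, the cells are $(i,j)$, with $t_e=S_{ij}$ and $\widehat y_e=U_{ij}$;
\item for $C_{XY}$, the cells are $(i,j,k)$, with $t_e=(S_{ij},T_{ik})$ and
$$\widehat y_e=[U_{ij}-\widehat\mu_X(S_{ij})]\,[V_{ik}-\widehat\mu_Y(T_{ik})];$$
\item for $C_{XX}$, the same formulas are used with two measurements $j\ne k$ of $X_i$.
\end{itemize}
The cells for $\mu_Y$ and $C_{YY}$ are analogous. Let $\En$ denote the average over the cells of the fit in question, and let $\bK$ be $\cH$ or $\cH\otimes\cH$ according to the dimension of $t_e$. The estimator is
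\begin{equation}\label{ridge}
\widehat f=\operatorname*{argmin}_{f\in\bK}\ \En\big(\widehat y_e-f(t_e)\big)^2+\lambda\|f\|_\bK^2,
\qquad \lambda\asymp\left(\frac{\log n}{m\,n}\right)^{\frac{2\nu}{2\nu+1}} .
\end{equation}
For $C_{XY}$ this is the estimator of MFC with their tuning parameter. We use the same $\lambda$ in all five fits. By uniqueness of the minimizer, $\widehat C_{XX}$ and $\widehat C_{YY}$ are symmetric.

\subsection{The regression function}
Let $(\widehat\lambda_{X\ell},\widehat\Psi_\ell)$ and $(\widehat\lambda_{Yk},\widehat\Phi_k)$ be the ordered positive eigenvalues and the eigenfunctions of $\widehat C_{XX}$ and $\widehat C_{YY}$. The estimator of MFC is
\begin{equation}\label{betahat}
\widehat\beta=\sum_{k\le J_1}\sum_{\ell\le J_2}
\frac{\langle\widehat\Psi_\ell,\widehat C_{XY}\widehat\Phi_k\rangle}{\widehat\lambda_{X\ell}}\;\widehat\Psi_\ell\otimes\widehat\Phi_k ,
\end{equation}
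and in \eqref{upper} they take $J_1,J_2\asymp r_n^{-1/(\tau+\gamma+2)}$. We keep \eqref{betahat}, but choose a threshold $\theta>0$ and set
\begin{equation}\label{J}
J_1=\#\{k:\widehat\lambda_{Yk}>\theta\},\qquad J_2=\#\{\ell:\widehat\lambda_{X\ell}>\theta\}.
\end{equation}

\section{Rates of convergence}\label{S4}
Fix positive constants $M,c,c_0,\tau,\gamma$. The class $\mathcal F_0$ of MFC consists of the laws of $(X,Y)$ for which
\begin{itemize}
\item[(a)] the paths lie in $\cH$ and $E\|X\otimes Y\|^2_{\cH\otimes\cH}<M$;
\item[(b)] $\rho_k\asymp k^{-2\nu}$;
\item[(c)] $EW^4\le c\,(EW^2)^2$ whenever $W$ is $X(t)$, $Y(t)$, $\langle X,f\rangle$ or $\langle Y,f\rangle$, with $t\in\cT$ and $f\in L_2(\cT)$;
\item[(d)] $\beta_{k\ell}^2\le c_0\,k^{-(\tau+1)}\ell^{-(\gamma+1)}$.
\end{itemize}
MFC also describe the paths as $\nu$ times differentiable. We regard this as a property of the elements of $\cH$, as it is for Sobolev spaces. Since $\sum\rho_k<\infty$, condition (b) forces $\nu>1/2$. We assume $c\ge1$, because otherwise (c) forces $X=Y=0$.

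For the upper bounds, let $\mathcal G$ be the class of laws with paths in $\cH$ that satisfy (b), (c) and
\[
E\|X\|_\cH^2\le M,\qquad E\|Y\|_\cH^2\le M .
\]
Every $O_p$ statement below is uniform over the class named, in the sense of \eqref{upper}. The numbers $m_1,m_2$ may depend on $n$ in any way. Put
\[
\delta_n=\max\big\{\|\widehat C_{XX}-C_{XX}\|,\ \|\widehat C_{YY}-C_{YY}\|,\ \|\widehat C_{XY}-C_{XY}\|\big\}.
\]

\begin{theorem}\label{Tcov}
Suppose that $m_1,m_2\ge2$, that the errors have finite fourth moments, and that $\pi$ is bounded above and away from zero. Then $\delta_n^2=O_p(r_n)$ over $\mathcal G$.
\end{theorem}

\begin{remark}\label{Rhyp}
For $C_{XY}$ this is the rate that MFC state without proof as their Theorem 2. Our hypotheses differ from theirs. We bound $X$ and $Y$ separately, we bound $\pi$ from above, and we use the specific mean estimators \eqref{ridge}. The condition $m_1,m_2\ge2$ is needed only to define $\widehat C_{XX}$ and $\widehat C_{YY}$.
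\end{remark}

The next result is our replacement for \eqref{upper}.

\begin{theorem}\label{Tslope}
For every $\theta>0$, the estimator \eqref{betahat}--\eqref{J} satisfies
\begin{equation}\label{det}
\|\widehat\beta-\beta\|\le\big(1+3\|\beta\|\big)\,\frac{\delta_n}{\theta}+b(2\theta).
\end{equation}
Let $p,c_1>0$ and $\theta\asymp r_n^{1/(p+2)}$. Under the conditions of Theorem \ref{Tcov},
\begin{equation}\label{rate}
\|\widehat\beta-\beta\|^2=O_p\Big(r_n^{\frac p{p+2}}\Big)
\end{equation}
over the laws in $\mathcal G$ for which
\begin{equation}\label{source}
b^2(x)\le c_1\,x^{p}\qquad\text{for all }x>0 .
\end{equation}
\end{theorem}

\begin{remark}\label{Rrate}
For $p=\tau+\gamma$, the rate \eqref{rate} is the one announced in \eqref{upper}, and $1/\theta$ has the order that MFC prescribe for $J_1$ and $J_2$. However, \eqref{source} is a condition of source type, and it does not follow from (d). We do not claim that \eqref{rate} is minimax optimal.
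\end{remark}

Condition (d) does give a rate when the eigenvalues are bounded from below.

\begin{corollary}\label{Cup}
Assume the conditions of Theorem \ref{Tcov}, fix $c_2,\alpha_X,\alpha_Y>0$, and consider the laws in $\mathcal G$ that satisfy (d).
\begin{itemize}
\item[(i)] Over those with $\lambda_{X\ell}\ge c_2\ell^{-\alpha_X}$ and $\lambda_{Yk}\ge c_2k^{-\alpha_Y}$, the rate \eqref{rate} holds with $p=\min(\gamma/\alpha_X,\tau/\alpha_Y)$.
\item[(ii)] Over those with $\lambda_{X\ell}\ge c_2e^{-\ell}$ and $\lambda_{Yk}\ge c_2e^{-k}$, the choice $\theta=n^{-1/4}$ gives $\|\widehat\beta-\beta\|^2=O_p\big((\log n)^{-\min(\tau,\gamma)}\big)$.
\end{itemize}
\end{corollary}

We now turn to lower bounds. They hold for all $m_1,m_2$, all design densities and all error distributions. The estimators may even use the complete curves and the true mean functions.

\begin{theorem}\label{Tlow}
For every $n$ and every estimator $\widetilde\beta$,
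\[
\sup_{F\in\mathcal F_0\cap\mathcal G}P_F\big\{\|\widetilde\beta-\beta\|^2\ge c_0\big\}\ge\frac12 .
\]
Consequently, \eqref{lower} holds with $d=c_0/2$, and \eqref{upper} fails for every estimator.
\end{theorem}

One might hope that \eqref{upper} remains true for each fixed $F$. This is not the case.

\begin{theorem}\label{Tfix}
Let $c\ge3$, and let $X$ be a centred Gaussian element of $\cH$ with infinitely many positive eigenvalues. Let the positive integers $L_n$ satisfy
\begin{equation}\label{Ln}
n\sum_{\ell\ge L_n}\lambda_{X\ell}\,\ell^{-(\gamma+1)}\le\frac14 .
\end{equation}
There is $d>0$ such that, for every sequence of estimators $\widetilde\beta_n$, some Gaussian law $F\in\mathcal F_0$ with this predictor, not depending on $n$, satisfies
\[
\limsup_{n\to\infty}P_F\big\{\|\widetilde\beta_n-\beta\|^2\ge d\,L_n^{-\gamma}\big\}\ge\frac14 .
\]
\end{theorem}

\begin{corollary}\label{Clow}
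In Theorem \ref{Tfix}, $L_n^{-\gamma}$ may be replaced by
\begin{itemize}
\item[(i)] $(\log n)^{-\gamma}$, if $\Psi_\ell=\varphi_\ell$ and $\lambda_{X\ell}$ is proportional to $e^{-\ell}$;
\item[(ii)] $n^{-\gamma/(\gamma+2\nu+1)}$, for every $X$ allowed in that theorem.
\end{itemize}
\end{corollary}

\begin{remark}
By (i), no estimator has a polynomial rate at every law in $\mathcal F_0$. For a small proportionality constant and small $c_2$, the laws constructed for (i) lie in the class of Corollary \ref{Cup}(ii). The rate there is then minimax optimal when $\tau\ge\gamma$. Since $2\nu+1>2$, the exponent in (ii) is smaller than $(\tau+\gamma)/(\tau+\gamma+2)$. Hence, in the dense case $r_n\asymp1/n$, statement \eqref{upper} fails for every Gaussian predictor of infinite rank, even if its law is known.
\end{remark}

\begin{remark}
The argument of MFC for \eqref{upper} has two gaps. First, truncation discards the indices with $k>J_1$ \emph{or} $\ell>J_2$, but the bias is summed only over those for which both indices are large. Under (d) the discarded mass is bounded by a multiple of $J_1^{-\tau}+J_2^{-\gamma}$, not of $J_1^{-\tau}J_2^{-\gamma}$. Second, perturbation bounds for a fixed index are summed over a growing range, although their constants involve inverse eigenvalues and inverse eigenvalue gaps.
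\end{remark}

\section{Proofs}
The proofs of Theorems \ref{Tlow} and \ref{Tfix} are independent of those that precede them.

\subsection{Proof of Theorem \ref{Tcov}}
We compare each fit with the sample mean or sample covariance of the complete curves. The bound on the norms in Lemma \ref{L2} is a quadratic-form version of the operator method of Caponnetto and De Vito (2007) and Lin {\it et al.} (2017).

Let $q=\log(mn)/\log n\ge1$. We write $Z_n=O^*(s_n)$ if $Z_n=O_p(q^ks_n)$ for some fixed $k$. Then
\begin{equation}\label{star}
O^*(\lambda)=O_p(r_n).
\end{equation}
Indeed, if $m\le n$ then $q\le2$. If $m>n$, then $q^k\lambda=O((mn)^{-1/2})=O(1/n)$, because $2\nu/(2\nu+1)>1/2$.

Let $\cX$ be the $\sigma$-field generated by all the curves. For Hilbert space valued variables $h_e$ that depend only on the curves and on the measurements in the cell $e$, put
\[
\D h=\En h-E[\En h\mid\cX].
\]
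Given $\cX$, cells with no common measurement are independent. A cell shares a measurement with at most a fraction $4/(n\min(m_1,m_2))\le8/(mn)$ of the cells. Expanding the square therefore gives
\begin{equation}\label{var}
E\|\D h\|^2\le\frac8{mn}\,\max_eE\|h_e\|^2 ,
\end{equation}
in the norm of the space where $h$ takes its values.

In the next lemma $t_e$ may be the location of the cell or one of its coordinates, and $\bK$ is the corresponding space. Let $\Pi$ be the law of $t_e$, and set $\|f\|_\lambda^2=\int f^2\,d\Pi+\lambda\|f\|_\bK^2$. Inside $\En$ and $\D$, functions are evaluated at $t_e$. The forms $\D(af)$ and $\D(afg)$ are first defined for fixed $f,g\in\bK$, and random functions are substituted afterwards.

\begin{lemma}\label{L1}
Let $a_e$ be real variables of the above kind with $E[a_e^2\mid t_e]\le C$. Then, simultaneously for all $f,g\in\bK$,
\[
|\D(af)|\le O^*(\sqrt\lambda)\,\|f\|_\lambda,\qquad
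|\D(afg)|\le O^*(\sqrt\lambda)\,\|f\|_\lambda\|g\|_\bK .
\]
\end{lemma}

\noindent\emph{Proof.} Let $z_e\in\bK$ represent evaluation at $t_e$, so that $\|z_e\|_\bK\le C$. Put $G=E[z_e\otimes z_e]$, an operator on $\bK$, and $w_e=(G+\lambda)^{-1/2}z_e$. For $\bK=\cH$ we have $\langle f,Gf\rangle_\cH=\int f^2\pi\le C\|f\|^2$. By the min-max principle, the $k$th eigenvalue of $G$ is at most $C\rho_k$. For $\bK=\cH\otimes\cH$, the operator $G$ is the tensor square of the previous one. In both cases, with $x=\lambda^{-1/(2\nu)}$ and $n$ large,
\begin{align*}
E\|w_e\|_\bK^2=\operatorname{tr}\,G(G+\lambda)^{-1}
&\le C\sum_{j,k\ge1}\min\Big\{1,\Big(\frac x{jk}\Big)^{2\nu}\Big\}\\
&\le C\sum_{j\ge1}\min\Big\{\frac xj,\Big(\frac xj\Big)^{2\nu}\Big\}\le Cx\log x .
\end{align*}
Since $mn\lambda\asymp x\log n$ and $\log x\le C\log(mn)$, this is at most $Cmn\,q\lambda$. By \eqref{var}, both $\D(aw)$ and $\D(aw\otimes z)$ have norm $O^*(\sqrt\lambda)$. The element $\widetilde f=(G+\lambda)^{1/2}f$ has $\|\widetilde f\|_\bK=\|f\|_\lambda$, and
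\[
\D(af)=\langle\widetilde f,\D(aw)\rangle_\bK,\qquad
\D(afg)=\langle\widetilde f\otimes g,\D(aw\otimes z)\rangle_{\bK\otimes\bK}.
\]
The Cauchy--Schwarz inequality completes the proof. $\blacksquare$

\begin{lemma}\label{L2}
Let $y_e$ satisfy the hypothesis on $a_e$ in Lemma \ref{L1}. Suppose that $E[y_e\mid\cX,t_e]=f_i(t_e)$ for the cells of subject $i$, where $f_i\in\bK$ is $\cX$-measurable, and put $\bar f=n^{-1}\sum_if_i$. If $\|\bar f\|_\bK=O_p(1)$ and $\En(\widehat y-y)^2=O^*(\lambda)$, then the fit \eqref{ridge} satisfies
\[
\|\widehat f-\bar f\|_\lambda^2=O^*(\lambda).
\]
\end{lemma}

\noindent\emph{Proof.} Put $g=\widehat f-\bar f$ and $\|g\|_n^2=\En g^2+\lambda\|g\|_\bK^2$. Since $\sqrt\lambda\,\|g\|_\bK\le\|g\|_n$, Lemma \ref{L1} with $a=1$ gives
\[
\|g\|_\lambda^2=\|g\|_n^2-\D(g^2)\le\|g\|_n^2+O^*(1)\,\|g\|_\lambda\|g\|_n .
\]
Solving this quadratic inequality yields $\|g\|_\lambda\le O^*(1)\|g\|_n$.

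The first order condition for \eqref{ridge} is $\En[(\widehat y-\widehat f)g]=\lambda\langle\widehat f,g\rangle_\bK$. The centring terms of $\D(yg)$ and $\D(g\bar f)$ both equal $\int g\bar f\,d\Pi$, so the condition can be written as
\[
\|g\|_n^2=\En[(\widehat y-y)g]+\D(yg)-\D(g\bar f)-\lambda\langle\bar f,g\rangle_\bK .
\]
Each term on the right is at most $O^*(\sqrt\lambda)\|g\|_n$ in absolute value. For the first and last terms this follows from the Cauchy--Schwarz inequality. For the middle two it follows from Lemma \ref{L1} and the comparison of norms above. Hence $\|g\|_n$, and with it $\|g\|_\lambda$, is $O^*(\sqrt\lambda)$. $\blacksquare$

\medskip
We apply Lemma \ref{L2} twice. Note that on $\mathcal G$ the fourth moments of $X(t)$ and $Y(t)$ are uniformly bounded, by (c) and the reproducing property. Let $\bar X$ and $\bar Y$ be the sample means of the complete curves.

For the mean, take $y_e=\widehat y_e=U_{ij}$ and $f_i=X_i$. Since $E\|\bar X\|_\cH^2\le M$, the difference $\Delta_X=\widehat\mu_X-\bar X$ satisfies
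\begin{equation}\label{mean}
\|\Delta_X\|_\lambda^2=O^*(\lambda),\qquad\text{and hence}\qquad\sup|\Delta_X|\le C\|\Delta_X\|_\cH=O^*(1).
\end{equation}
The same holds for $\Delta_Y=\widehat\mu_Y-\bar Y$.

For the cross-covariance, consider the cell $(i,j,k)$ and write $S=S_{ij}$, $T=T_{ik}$,
\[
u=U_{ij}-\bar X(S),\qquad v=V_{ik}-\bar Y(T),\qquad y=uv .
\]
Given $(S,T)$, both $u$ and $v$ have bounded fourth moments, so $E[y^2\mid S,T]\le C$. Here $f_i=(X_i-\bar X)\otimes(Y_i-\bar Y)$, and $E\|\bar f\|_\bK\le M$ by the Cauchy--Schwarz inequality. It remains to bound
\begin{equation}\label{pert}
\widehat y-y=-v\,\Delta_X(S)-u\,\Delta_Y(T)+\Delta_X(S)\,\Delta_Y(T).
\end{equation}
Let $a$ be $v^2$ or $1$. Given $\cX$, it is independent of $S$. Thus Lemma \ref{L1} with $t_e=S$, together with \eqref{mean}, gives
\[
\En\big[a\,\Delta_X^2(S)\big]=E[\En a\mid\cX]\int\Delta_X^2\,\pi+\D(a\,\Delta_X^2)=O^*(\lambda).
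\]
The choice $a=v^2$ bounds the first term of \eqref{pert}, and the second term is symmetric. The choice $a=1$ bounds the third, since $\sup|\Delta_Y|=O^*(1)$. So $\En(\widehat y-y)^2=O^*(\lambda)$. As $\pi$ is bounded away from zero, Lemma \ref{L2} and \eqref{star} give $\|\widehat C_{XY}-\bar f\|^2=O_p(r_n)$.

Finally,
\[
\bar f-C_{XY}=\frac1n\sum_{i=1}^n\big[(X_i-\mu_X)\otimes(Y_i-\mu_Y)-C_{XY}\big]-(\bar X-\mu_X)\otimes(\bar Y-\mu_Y).
\]
The three averages here have centred i.i.d.\ summands with bounded second moments, so $\|\bar f-C_{XY}\|^2=O_p(1/n)$. The argument used only that the two measurements in a cell are distinct. It therefore applies without change to $C_{XX}$ and $C_{YY}$. $\blacksquare$

\subsection{Proof of Theorem \ref{Tslope}}
Let $\widehat\cP$ and $\widehat\cQ$ be the spectral projections of $\widehat C_{XX}$ and $\widehat C_{YY}$ for $(\theta,\infty)$. Let $\cP$ and $\cQ$ be those of $C_{XX}$ and $C_{YY}$ for $(2\theta,\infty)$. The distance between the two thresholds takes the place of an eigenvalue gap.

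Put $R=\sum_{\ell\le J_2}\widehat\lambda_{X\ell}^{-1}\,\widehat\Psi_\ell\otimes\widehat\Psi_\ell$. Its operator norm is at most $1/\theta$. Also $R\,\widehat C_{XX}=\widehat\cP$ and $\widehat\beta=R\,\widehat C_{XY}\widehat\cQ$. Since $C_{XY}=C_{XX}\beta$,
\begin{equation}\label{noise}
\|\widehat\beta-\widehat\cP\beta\widehat\cQ\|=\|R\,(\widehat C_{XY}-\widehat C_{XX}\beta)\,\widehat\cQ\|\le(1+\|\beta\|)\,\delta_n/\theta .
\end{equation}

Next we use the argument of Davis and Kahan (1970). If $\lambda_{X\ell}>2\theta$, the operator $\lambda_{X\ell}-\widehat C_{XX}$ commutes with $\widehat\cP$ and is at least $\theta$ on the range of $I-\widehat\cP$. Hence
\[
\theta\,\|(I-\widehat\cP)\Psi_\ell\|\le\|(\lambda_{X\ell}-\widehat C_{XX})\Psi_\ell\|=\|(C_{XX}-\widehat C_{XX})\Psi_\ell\| .
\]
Summing squares over these $\ell$ gives $\|(I-\widehat\cP)\cP\|\le\delta_n/\theta$. Likewise $\|\cQ(I-\widehat\cQ)\|\le\delta_n/\theta$.

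Let $\beta_0=\cP\beta\cQ$, so that $\|\beta-\beta_0\|=b(2\theta)$. The map $A\mapsto A-\widehat\cP A\widehat\cQ$ is an orthogonal projection on $L_2(\cT\times\cT)$. Therefore
\begin{align*}
\|\beta-\widehat\cP\beta\widehat\cQ\|
&\le b(2\theta)+\|(I-\widehat\cP)\beta_0\|+\|\widehat\cP\beta_0(I-\widehat\cQ)\|\\
&\le b(2\theta)+2\|\beta\|\,\delta_n/\theta .
\end{align*}
Adding \eqref{noise} proves \eqref{det}.

On $\mathcal G$ every $\lambda_{X\ell}$ is at most $E\|X\|^2\le\rho_1M$. So $\|\beta\|=b(\rho_1M)$, which is bounded under \eqref{source}. By \eqref{det} and Theorem \ref{Tcov}, $\|\widehat\beta-\beta\|^2=O_p(r_n\theta^{-2}+\theta^p)$, and this is \eqref{rate}. $\blacksquare$

\subsection{Proof of Corollary \ref{Cup}}
Under (d), $\|\beta\|$ is bounded, and the coefficients with $k\ge A$ or $\ell\ge B$ have sum of squares at most $C(A^{-\tau}+B^{-\gamma})$. In case (i) this gives $b^2(x)\le C\min\{1,x^{\tau/\alpha_Y}+x^{\gamma/\alpha_X}\}\le Cx^p$, so Theorem \ref{Tslope} applies. In case (ii) it gives $b^2(2n^{-1/4})\le C(\log n)^{-\min(\tau,\gamma)}$ for large $n$. Moreover $r_n\theta^{-2}=r_n\sqrt n$ tends to zero polynomially, because $\nu>1/2$. The claim follows from \eqref{det} and Theorem \ref{Tcov}. $\blacksquare$

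\subsection{Proof of Theorem \ref{Tlow}}
We use Le Cam's two-point method (see Tsybakov 2009, Chapter 2). Let $P,P'$ be two laws of the data, with coefficient functions such that $\|\beta-\beta'\|\ge2r$. The open balls of radius $r$ about $\beta$ and $\beta'$ are disjoint, so
\begin{equation}\label{lecam}
P\{\|\widetilde\beta-\beta\|\ge r\}+P'\{\|\widetilde\beta-\beta'\|\ge r\}\ge1-\operatorname{TV}(P,P').
\end{equation}
The data arise from the curves by a fixed randomization. Thus the total variation distance here is at most that between the two laws of the $n$ complete pairs of curves.

For small $a>0$, let $\zeta$ and $\xi$ be random signs with
\[
P_\pm\{\zeta=x,\ \xi=y\}=\tfrac14\,(1\pm a\sqrt{c_0}\,xy),\qquad x,y\in\{-1,1\},
\]
and set $X=a^2\zeta\varphi_1$ and $Y=a\,\xi\varphi_1$. Then $E_\pm[Y\mid X]=\pm\sqrt{c_0}\,X$. So \eqref{model} holds with $\beta_\pm=\pm\sqrt{c_0}\,\varphi_1\otimes\varphi_1$, and (d) holds. Every variable $W$ in (c) has constant modulus, so (c) holds. Condition (a) and the bounds defining $\mathcal G$ hold for small $a$. The two laws of $(X,Y)$ are at total variation distance $a\sqrt{c_0}$. Hence, for $r=\sqrt{c_0}$, the right side of \eqref{lecam} is at least $1-na\sqrt{c_0}$. Letting $a\to0$ proves the inequality. Statement \eqref{lower} follows at once. Since $r_n\to0$, the upper limit in \eqref{upper} is at least $1/2$ for every $D$. $\blacksquare$

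\subsection{Proof of Theorem \ref{Tfix}}
We average over random signs and apply Fatou's lemma, the standard device for lower bounds at a single distribution (Gy\"orfi {\it et al.} 2002, Chapter 3).

Let $\zeta_\ell=\langle X,\Psi_\ell\rangle$, and let $g_1,g_2,\dots$ be independent standard normal variables, independent of $X$. For $\omega\in\{-1,1\}^{\mathbb N}$, let $F_\omega$ be the law of $(X,Y)$, where
\[
Y=a\,Z_\omega\,\varphi_1+a\sum_{k\ge1}e^{(1-k)/2}g_k\varphi_k,\qquad
Z_\omega=\sum_{\ell\ge1}\omega_\ell\,\ell^{-(\gamma+1)/2}\zeta_\ell .
\]
Then $\Phi_k=\varphi_k$, and \eqref{model} holds with independent noise and
\[
\beta_\omega=a\sum_{\ell\ge1}\omega_\ell\,\ell^{-(\gamma+1)/2}\,\Psi_\ell\otimes\varphi_1 .
\]
The pair is Gaussian, so (c) holds and $E\|X\|_\cH^4$ and $E\|Y\|_\cH^4$ are finite. The law of $Y/a$ depends on neither $a$ nor $\omega$. By the Cauchy--Schwarz inequality, one small $a\le\sqrt{c_0}$ gives (a) and (d) for all $\omega$. Fix this $a$, put $d=a^2/\gamma$, and define
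\[
p_n(\omega)=P_{F_\omega}\big\{\|\widetilde\beta_n-\beta_\omega\|^2\ge d\,L_n^{-\gamma}\big\}.
\]

Let $\omega'$ be obtained from $\omega$ by changing every sign with index $\ell\ge L_n$. Then
\[
\|\beta_\omega-\beta_{\omega'}\|^2=4a^2\sum_{\ell\ge L_n}\ell^{-(\gamma+1)}\ge4d\,L_n^{-\gamma}.
\]
Given $X$, the two laws differ only in the mean of the unit-variance normal variable $\langle Y,\varphi_1\rangle/a$. The Kullback--Leibler divergence for $n$ complete pairs is therefore
\[
\frac n2\,E(Z_\omega-Z_{\omega'})^2=2n\sum_{\ell\ge L_n}\lambda_{X\ell}\,\ell^{-(\gamma+1)}\le\frac12 .
\]
Pinsker's inequality, $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$, and \eqref{lecam} give $p_n(\omega)+p_n(\omega')\ge1/2$.

Now let the $\omega_\ell$ be independent uniform signs. Since $\omega'$ has the same law as $\omega$, we get $E\,p_n(\omega)\ge1/4$ for every $n$. Fatou's lemma, applied to $1-p_n$, yields $E\limsup_np_n(\omega)\ge1/4$. Hence $\limsup_np_n(\omega)\ge1/4$ for some $\omega$. $\blacksquare$

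\subsection{Proof of Corollary \ref{Clow}}
In case (i), $X$ lies in $\cH$ because $\sum e^{-\ell}/\rho_\ell<\infty$, and \eqref{Ln} holds with $L_n=\log n+O(1)$. For (ii), the first $L-1$ principal components minimize the expected squared projection error among all subspaces of dimension $L-1$. Therefore
\[
\sum_{\ell\ge L}\lambda_{X\ell}\le\sum_{k\ge L}E\langle X,\varphi_k\rangle^2\le\rho_L\,E\|X\|_\cH^2\le CL^{-2\nu}.
\]
The left side of \eqref{Ln} is thus at most $CnL_n^{-(\gamma+2\nu+1)}$, and we may take $L_n\asymp n^{1/(\gamma+2\nu+1)}$. $\blacksquare$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bourarach, N., Picard, F., Rivoirard, V. and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.
\item Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.
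\item Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. {\it Ann. Statist.} {\bf 39}, 2330--2355.
\item Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. {\it Found. Comput. Math.} {\bf 7}, 331--368.
\item Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. {\it SIAM J. Numer. Anal.} {\bf 7}, 1--46.
\item Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). {\it A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. {\it Ann. Statist.} {\bf 35}, 70--91.
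\item H\"ormann, S. and Kidzi\'nski, \L. (2015). A note on estimation in Hilbertian linear models. {\it Scand. J. Statist.} {\bf 42}, 43--62.
\item Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. {\it J. Multivariate Anal.} {\bf 163}, 15--36.
\item Lin, S.-B., Guo, X. and Zhou, D.-X. (2017). Distributed learning with regularized least squares. {\it J. Mach. Learn. Res.} {\bf 18}. arXiv:1608.03339.
\item Mollenhauer, M., M\"ucke, N. and Sullivan, T. J. (2022). Learning linear operators: infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875.
\item Mostafaiy, B., FaridRohani, M. and Chenouri, S. (2017). Optimal estimation in functional linear regression for sparse noise-contaminated data. arXiv:1711.04854.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
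\item Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. {\it Ann. Statist.} {\bf 33}, 2873--2903.
\end{list}}

\end{document}
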